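# Sharp Step Complexity of Deterministic Diffusion Samplers under Divergence Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic diffusion samplers need more than an $L^2$-accurate score to converge in total variation. Li, Di and Gu showed that an $L$-Lipschitz score estimate with an accurate *divergence* suffices, and obtained $\tilde O(d^2/\epsilon)$ steps for bounded data. We determine what this weak form of accuracy costs in discrete time. For arbitrary data, DDIM and the exponential integrator need $\tilde O(L^2\sqrt d/\epsilon)$ steps. No explicit solver does better, within a class containing Heun, RK4 and Adams methods of every order. The implicit midpoint rule needs only $\tilde O(L^{3/2}d^{1/4}/\sqrt\epsilon)$ steps, given polynomially small score error, and no implicit solver in the class does better. The proofs rest on dimension-free cancellations in Jacobian determinants.

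## 1 Introduction

Score-based diffusion models [1] generate data by reversing a noising process with a learned score. The reversal is often deterministic, as in DDIM [2]. For such samplers, a small $L^2$ score error does not imply a small total variation (TV) error. Most analyses therefore assume accuracy of the whole Jacobian, or bounds on higher derivatives.

Li, Di and Gu [3] asked for less. They showed that, in continuous time, the Jacobian error matters only through its trace. A numerical step, however, changes volume by a determinant, which sees the other entries too. Their discrete bound accordingly contains a bias term of order $dL^2$ times the step size, which remains when the estimation errors vanish. This suggests a question:

*If only the trace of the learned Jacobian is accurate, how many steps does a deterministic sampler need, and which solver should it use?*

Our results are as follows.

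- **Explicit samplers.** DDIM and the exponential integrator (EI) need $\tilde O(L^2\sqrt d/\epsilon)$ steps (Theorem 5.1). We assume neither bounded support nor smoothness of the true score.
- **An implicit sampler.** The midpoint rule needs $\tilde O(L^{3/2}d^{1/4}/\sqrt\epsilon)$ steps (Theorem 5.2). The main tool, Lemma 4.2, shows that $\operatorname{tr}((\nabla u)^3)$ has size $\sqrt d$, rather than $d$, for every periodic, divergence-free, 1-Lipschitz field $u$.
- **Matching lower bounds.** Both rates are optimal among explicit and implicit linear solvers, respectively (Theorem 6.2). Whatever their classical order, explicit solvers have TV order at most one here, and implicit solvers at most two.

**Notation.** We write $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm, and $\|\cdot\|$ for the $L^2$ norm under the measure in use. We set $(\nabla u)_{ij}=\partial_ju_i$, and $\operatorname{div}$ acts on the last index. For a tensor $M$ with at least two indices, $M[v]$ is its contraction with $v$ in one index. Let $[\![M]\!]$ be the maximum of $|M[v]|$ over indices and unit vectors; for matrices this is the operator norm. If $M\cdot M'$ contracts one pair of indices, then
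$$|M|\le\sqrt d\,[\![M]\!],\qquad |M\cdot M'|\le|M|\,[\![M']\!],\qquad [\![M\cdot M']\!]\le[\![M]\!]\,[\![M']\!].\tag{1}$$
The constants $c,C$ and those in $\lesssim$ are absolute, except in Appendix F, where they may depend on the memory $m$.

## 2 Related Work

**Stochastic Samplers.** With Lipschitz true and estimated scores, the probability flow ODE with a Langevin corrector needs $\tilde O(L^2\sqrt d/\epsilon)$ steps [4]. A randomized sampler attains dimension dependence $Ld^{1/3}$ [5]. Without smoothness, $\tilde\Theta(\sqrt d)$ queries are necessary [6] and sufficient [7]. The Lipschitz constants of the hard instances in [6] grow with $d$, so they do not conflict with our results.

**Deterministic Samplers.** With Jacobian accuracy, $\tilde O(d/\epsilon)$ steps suffice in TV [8], and $d$ can be replaced by an intrinsic dimension [9]. Higher-order solvers improve the dependence on $\epsilon$, given Jacobian accuracy [10] or bounded higher derivatives [11], but these bounds remain at least linear in $d$. Second-order Wasserstein bounds appear in [12], and order lower bounds for particular solvers in [13]. That marginal-preserving fields become visible after discretization is studied for smooth fields in [14]. We know of no earlier TV bound of order $d^{1/4}$ for a deterministic sampler with general data and a Lipschitz score estimate.

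**Tools.** The failure of Runge–Kutta methods to preserve volume is classical [15]. Our determinant estimates belong to the theory of compensated compactness [16], whose usual constants depend on $d$. We use Gaussian change of variables as in [17], and the heat-flow Bellman function method as in [18]. The true score is known to solve the viscous Burgers equation [19, 20]. We run that equation from the *estimated* score.

## 3 Problem Background

### 3.1 Forward Process and Assumptions

Let $X_0$ have any law on $\mathbb R^d$, and let $X_t=X_0+\sqrt2W_t$ for a Brownian motion $W$. At a fixed time we write $X_t=X_0+\sigma Z$, with $\sigma^2=2t$. Let $q_t$ be the density of $X_t$ and $g_t=\nabla\log q_t$. The probability flow ODE is $\dot x=-g_t(x)$. The Stein operator of $q_t$ is
$$\delta M=\operatorname{div}M+Mg_t .$$

Fix a grid $t_0>\dots>t_M>0$ with $h_k=t_k-t_{k+1}\le\eta t_{k+1}$ and $\eta\le1/2$. Sampling stops at an index $N$ with $t_N\ge2t_M$. We assume $\Lambda=\log(t_0/t_N)\ge1$. For the estimate $s_k$ of $g_{t_k}$, define, under $q_{t_k}$,
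$$\varepsilon_k=\|s_k-g_{t_k}\|,\qquad \alpha_k=\|\operatorname{div}(s_k-g_{t_k})\|.$$

**Assumption 3.1 (Lipschitz estimate).** $\operatorname{Lip}(s_k)\le L/t_k$ for all $k<M$, where $L\ge1$.

**Assumption 3.2 (Score error).** $\sum_{k<M}h_k\varepsilon_k^2\le\epsilon_{\rm score}^2$.

**Assumption 3.3 (Divergence error).** $\sum_{k<M}h_k\alpha_k\le\epsilon_{\rm div}$.

These follow from the assumptions of [3] for the variance-preserving (VP) process; see Appendix A.

### 3.2 Numerical Schemes

**Explicit Scheme.** Forward Euler, DDIM and VP+EI all have the form
$$x_{k+1}=x_k+c_ks_k(x_k),\qquad |c_k-h_k|\le\eta h_k.\tag{2}$$

**Implicit Midpoint Scheme.** Take $t_k=(1+\eta)t_{k+1}$ and $\theta=\eta/(2+\eta)$, so that $(1-\theta)t_k=(1+\theta)t_{k+1}$. Set
$$z_k=x_k+\theta t_ks_k(z_k),\qquad x_{k+1}=2z_k-x_k.\tag{3}$$
Here $x_k$ targets $q_{(1+\theta)t_k}$. We assume $\eta L\le1$, so the equation for $z_k$ is a contraction.

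### 3.3 The Difficulty in Discrete Time

For a matrix $A$ with $\operatorname{tr}A=0$,
$$\log\det(I+hA)=-\tfrac{h^2}2\operatorname{tr}A^2+\cdots,\qquad \log\frac{\det(I+hA)}{\det(I-hA)}=\tfrac{2h^3}3\operatorname{tr}A^3+\cdots.$$
A divergence-free score error can be uniformly tiny and still have a Jacobian of operator norm $L$. Pointwise, the two traces can then be of order $dL^2$ and $dL^3$. To do better, we must use that $A$ is the Jacobian of a globally defined field.

## 4 Dimension-Free Estimates for Jacobians

The first lemma handles the quadratic term.

**Lemma 4.1.** *Let $\gamma$ be an isotropic Gaussian with Stein operator $\delta$, and let $\operatorname{Lip}(w)\le\kappa\le1/2$. Then*
$$\mathrm{TV}\big((\mathrm{id}+w)_\#\gamma,\gamma\big)\lesssim\|\delta w\|+\sqrt d\,\kappa^2+d\kappa^3 .$$

The second handles the cubic term, for steps as large as $d^{-1/4}$.

**Lemma 4.2.** *On a flat cubic torus of dimension $d$ with its uniform law, let $u$ be Lipschitz, $B$ a constant matrix, and $A=B+\nabla u$. Suppose $[\![A]\!]\le\kappa$ a.e. and $\kappa^2\sqrt d\le c$. Put $\alpha=\|\operatorname{div}u\|$ and $J_\pm=\det(I\pm A)/\det(I\pm B)$. Then $\mathbb EJ_\pm=1$, and:*

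*(a) $\mathbb E[J_\pm F]\lesssim\|F\|+\alpha$ for every measurable $F$ with $0\le F\le1$;*

*(b) $\big\|\min\{1,|\log(J_+/J_-)|\}\big\|\lesssim\kappa^3\sqrt d+\alpha$.*

Both lemmas are proved in Appendix B. Applying (b) to $\lambda u$ and letting $\lambda\to0$ gives $\|\operatorname{tr}((\nabla u)^3)\|\lesssim\sqrt d\operatorname{Lip}(u)^3$ whenever $\operatorname{div}u=0$.

## 5 Convergence of the Samplers

Let $\epsilon_{\rm init}$ be the TV distance between the law of $x_0$ and its target.

### 5.1 DDIM and EI

**Theorem 5.1.** *Under Assumptions 3.1–3.3, scheme (2) satisfies*
$$\mathrm{TV}(x_N,q_{t_N})\lesssim\epsilon_{\rm init}+\epsilon_{\rm div}+\sqrt{\big(d+L+\log\tfrac1\eta\big)\Lambda}\;\epsilon_{\rm score}+\eta L^2\sqrt d\,\Lambda .$$

### 5.2 Implicit Midpoint

**Theorem 5.2.** *Under Assumptions 3.1–3.3, scheme (3) satisfies*
$$\mathrm{TV}(x_N,q_{(1+\theta)t_N})\lesssim\epsilon_{\rm init}+\epsilon_{\rm div}+\eta^{-21}\sqrt\Lambda\,\epsilon_{\rm score}+\eta^2L^3\sqrt d\,\Lambda .$$
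*If $\nabla s_k$ is also $Kt_k^{-3/2}$-Lipschitz in operator norm, the bound persists when $z_k$ is computed by $\lceil C\log((2+K)/\eta)\rceil$ fixed-point iterations started at $x_k$.*

The proofs are in Appendices C–E. On a geometric grid $N\asymp\Lambda/\eta$, which gives the following.

**Corollary 5.3.** *The discretization error is at most $\epsilon$ after*
$$O\big((L\Lambda)^2\sqrt d/\epsilon\big)\ \text{steps of (2)},\qquad O\big((L\Lambda)^{3/2}d^{1/4}/\sqrt\epsilon\big)\ \text{steps of (3)}.$$

**Remark 5.4.** Gaussian initialization gives $\epsilon_{\rm init}\lesssim\mathbb E|X_0|/\sqrt{t_0}$. Thus $\Lambda$ is logarithmic in $\mathbb E|X_0|$, $1/\epsilon$ and $1/t_N$.

## 6 Lower Bounds for Linear Samplers

Take $X_0=0$, so that $g_t(x)=-x/(2t)$. Given scalars $\omega_t\neq0$, write the estimate as $s_t(x)=g_t(x)+(\omega_t/t)E_t(x/\omega_t)$.

**Definition 6.1.** A sampler with query times $r_1,\dots,r_N$ is *linear with memory* $m\ge1$ if, for some $\omega$, its $j$-th query point is $\omega_{r_j}y_j$ and its output is a fixed nonzero multiple of $y_{\rm out}$, where $y\sim N(0,I)$ and
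$$y_j=y+\sum_i\gamma_{ji}E_{r_i}(y_i),\qquad y_{\rm out}=y+\sum_i\beta_iE_{r_i}(y_i).\tag{4}$$
The scalar coefficients must satisfy:

1. $\gamma_{ji}=\beta_i$ for $i<j-m$, $\gamma_{ji}=0$ for $i>j+m$, and $r_i\ne r_j$ for $|i-j|>m$.
2. If $r_i=r_j$ and $i\neq j$, then $\sum_{n:r_n=t}(\gamma_{in}-\gamma_{jn})\ne0$ for some $t$.
3. $L|\gamma_{jj}|\le1$.

The sampler is *explicit* if $\gamma_{ji}=0$ for $i\ge j$. We put $\Gamma=\sum_i|\beta_i|$.

Schemes (2) and (3) have this form. For $\omega_t=\sigma$ the learned ODE reads $\dot y=-E_t(y)/t$, so consistent methods have $\Gamma\gtrsim\Lambda$. Applied to this ODE in any time variable, Adams methods and Runge–Kutta methods with nodes in $[0,1]$ satisfy (4) and condition 1. Condition 2 is vacuous for distinct query times, and it holds for Heun and classical RK4. Condition 3 is the usual contraction condition for an implicit stage.

**Theorem 6.2.** *Let $d\ge4$. For every linear sampler with memory $m$, there are smooth estimates with $\operatorname{Lip}(s_t)\le L/t$, zero divergence error, and arbitrarily small uniform score error, for which the TV error is at least*
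$$c_m\min\Big\{1,\ \frac{\sqrt d\,(L\Gamma)^3}{N^2},\ \sqrt{\frac dN}\Big\}.$$
*If the sampler is explicit, there are such estimates with TV error at least $c_m\min\{1,\sqrt d\,(L\Gamma)^2/N\}$.*

See Appendix F for the proof. For $\Gamma\gtrsim\Lambda$ and $\epsilon<c_m$, the first rate in Corollary 5.3 is therefore optimal up to a constant among explicit linear samplers. The second is optimal among all linear samplers, provided $L\Lambda\le\sqrt d/\epsilon$.

## 7 Conclusion

Under divergence accuracy, the number of steps is governed by how well a solver preserves volume along rough fields. Explicit solvers need order $\sqrt d/\epsilon$ steps, and implicit ones order $d^{1/4}/\sqrt\epsilon$. The simplest member of each class is already optimal.

**Limitations and Future Work.** Theorem 5.2 requires a much smaller score error than Theorem 5.1, and we have not optimized the exponent 21. Counting score evaluations for (3) uses a finite $K$, although only through $\log K$. The lower bounds do not cover nonlinear or randomized samplers.

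## A Comparison with Li, Di and Gu

The VP process at time $r$ is $e^{-r}X_t$, where $1+2t=e^{2r}$. A VP estimate $s^{\rm VP}$ corresponds to $s(x)=e^{-r}s^{\rm VP}(e^{-r}x)$. An $L$-Lipschitz VP estimate therefore satisfies Assumption 3.1. Since $dt=e^{2r}dr$, the two error assumptions of [3] imply Assumptions 3.2 and 3.3. Their schedule gives $h_k\lesssim\eta t_{k+1}$.

An EI step of VP length $\Delta$ is (2) with $c_k/h_k=1+\tanh(\Delta/2)$. DDIM is (2) with $c_k/h_k=2\sigma_k/(\sigma_k+\sigma_{k+1})$.

Thus, for VP+EI, Theorem 5.1 replaces the $\tilde O(LR^4d^2/\epsilon)$ bound of [3] by $\tilde O(L^2\sqrt d/\epsilon)$ and removes the support radius $R$. In exchange, we stop at twice the smallest grid time, and the coefficient of $\epsilon_{\rm score}$ has $d+L+\log(1/\eta)$ in place of $d$.

## B Proofs of the Lemmas in Section 4

### B.1 Proof of Lemma 4.1

By scaling, take $\gamma=N(0,I)$. Put $A=\nabla w$ and $Q=\operatorname{tr}A^2+|w|^2$. For $|z|\kappa\le1/2$, the map $\mathrm{id}+zw$ is a bi-Lipschitz bijection. Hence $\mathbb Ee^{W(z)}=1$, where
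$$\begin{aligned}W(z)&=\log\det(I+zA)-z\,x\cdot w-\tfrac{z^2}2|w|^2\\&=z\,\delta w-\tfrac{z^2}2Q+\tfrac{z^3}3\operatorname{tr}A^3+O(dz^4\kappa^4).\end{aligned}$$

By Cauchy–Schwarz, $\mathbb Ee^{(W(z)+W(-z))/2}\le1$. At $z=1/(2\kappa d^{1/4})$ this gives $\mathbb Ee^{-z^2Q/2}\lesssim1$, so $\mathbb EQ_-\lesssim\sqrt d\kappa^2$. Gaussian integration by parts gives $\mathbb EQ=\|\delta w\|^2$, which then bounds $\mathbb EQ_+$. Therefore
$$\mathrm{TV}=\mathbb E(1-e^{W(1)})_+\le\mathbb EW(1)_-\lesssim\|\delta w\|+\|\delta w\|^2+\sqrt d\kappa^2+d\kappa^3 .$$
The square can be dropped because $\mathrm{TV}\le1$. ∎

### B.2 Proof of Lemma 4.2

By mollification and dominated convergence, assume $u$ is smooth. Evolve it by $\partial_\tau u=\Delta u$. The bound $[\![A]\!]\le\kappa$ persists, and $A\to B$ uniformly as $\tau\to\infty$. Put $\chi=\operatorname{div}u$ and $\Omega=A-A^\top$. The heat equation gives
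$$\int_0^\infty\|\nabla A\|^2d\tau\le\kappa^2d,\qquad\int_0^\infty\|\nabla\chi\|^2d\tau\le\alpha^2 .\tag{5}$$
For any scalar function $f$,
$$\operatorname{div}A^\top=\nabla\chi,\qquad \Delta u=\operatorname{div}A=\nabla\chi+\operatorname{div}\Omega,\qquad \nabla f\cdot\operatorname{div}\Omega=\operatorname{div}(f\operatorname{div}\Omega)=-\operatorname{div}(\Omega\nabla f).\tag{6}$$
Parseval's identity gives $\|\operatorname{div}M\|\le\|\nabla M\|$. Applying this to $\varphi M$ yields
$$\|\varphi\operatorname{div}M\|\le\|\varphi\nabla M\|+2\sup|M|\,\|\nabla\varphi\|.\tag{7}$$

**A Weighted Energy Estimate.** Let $\varphi(\tau,x)$ be smooth and converge uniformly to a constant $\varphi_\infty$. Suppose that $\Theta=C(\kappa\|\varphi\nabla A\|+Y(\tau))$ satisfies, for all smooth $\zeta$,
$$\|\nabla\varphi\|\le\Theta,\qquad|\mathbb E\,\zeta\,\partial_\tau\varphi^2|\le\Theta^2\sup|\zeta|+\Theta\|\varphi\nabla\zeta\|.\tag{8}$$
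We claim that
$$\|\varphi(0)\|^2+\int_0^\infty\Theta^2\lesssim\varphi_\infty^2+\int_0^\infty Y^2.\tag{9}$$

Take $\zeta=2-|A|^2/(\kappa^2d)\in[1,2]$ and $S=\|\varphi\nabla A\|/(\kappa\sqrt d)$. Then $\partial_\tau\zeta=\Delta\zeta+2|\nabla A|^2/(\kappa^2d)$ and $\|\varphi\nabla\zeta\|\le2S$. Since $\Theta=C(\kappa^2\sqrt d\,S+Y)$ and $\kappa^2\sqrt d$ is small,
$$\frac d{d\tau}\mathbb E\zeta\varphi^2\ge2S^2-2\Theta^2-6\Theta S\ge S^2-C'Y^2 .$$
Integrating proves (9).

**Proof of (a).** By symmetry, consider $J=J_+$. Write $R=(I+A)^{-1}=I-A+A^2R$. Piola's identity $\operatorname{div}(JR^\top)=0$ gives
$$R^\top\nabla\log J=\nabla\chi-\operatorname{div}(A^2R)^\top .\tag{10}$$
Together with (6), it also gives
$$\partial_\tau J=\operatorname{div}(JR\Delta u)=\operatorname{div}(JV),\qquad V=\nabla\chi-AR\operatorname{div}A-\Omega\nabla\log J.$$
In particular, $\mathbb EJ=1$.

Take $\varphi=J/(1+\alpha J)$ and $Y=\|\varphi\nabla\chi\|$. Then $|\nabla\varphi|\le\varphi|\nabla\log J|$, and $\int Y^2\le1$ by (5). From (7) and (10),
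$$\|\varphi\nabla\log J\|\lesssim Y+\kappa\|\varphi\nabla A\|+\kappa^2\sqrt d\,\|\varphi\nabla\log J\|.$$
We absorb the last term and use (7) once more to get
$$\|\varphi\nabla\log J\|+\|\varphi V\|\lesssim\kappa\|\varphi\nabla A\|+Y.$$

For any smooth $f$,
$$\mathbb E\zeta\,\partial_\tau f(J)=-\mathbb E\,V\cdot\big(Jf'\nabla\zeta+\zeta J^2f''\nabla\log J\big).$$
For $f=\varphi^2$ we have $|Jf'|+|J^2f''|\lesssim\varphi^2$, so (8) holds. Hence $\|\varphi(0)\|^2+\int\Theta^2\lesssim1$.

Next take $\zeta=1$ and $f=J^2/(1+\alpha J)$, for which $0\le J^2f''\le2\varphi^2$. Then $|\partial_\tau\mathbb Ef|\lesssim\Theta^2$, so $\mathbb Ef\lesssim1$ at $\tau=0$. Since $J=\varphi+\alpha f$, Cauchy–Schwarz proves (a).

**Proof of (b).** Let $p_2=\operatorname{tr}A^2/2$ and $p=(\operatorname{tr}A^3-\operatorname{tr}B^3)/3$. Symmetry of second derivatives gives
$$\nabla p_2=\operatorname{div}(A^2)^\top-A^\top\operatorname{div}A^\top,\qquad\nabla p=\operatorname{div}(A^3)^\top-A^\top\operatorname{div}(A^2)^\top.\tag{11}$$
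Also $\partial_\tau p=\operatorname{div}(A^2\Delta u)-\operatorname{div}(A^2)^\top\cdot\Delta u$. By (6) and (11), this equals
$$\partial_\tau p=\operatorname{div}V-\nabla\chi\cdot U,\qquad V=A^2\Delta u+\Omega\nabla p_2,\quad U=A\Delta u+\nabla p_2 .$$

Take $\varphi=\tanh p$, so $\varphi_\infty=0$. By (7) and (11),
$$\|\nabla p\|+\|V\|\lesssim\kappa^2\|\nabla A\|,\qquad\|\varphi U\|\lesssim\kappa\|\varphi\nabla A\|+\|\nabla p\|.$$
For $f=\tanh^2$ we have $|f'(p)|\lesssim|\varphi|$ and $|f''|\lesssim1$, and
$$\mathbb E\zeta\,\partial_\tau f(p)=-\mathbb E\,V\cdot(f'\nabla\zeta+\zeta f''\nabla p)-\mathbb E\,\zeta f'\,\nabla\chi\cdot U .$$
Thus (8) holds with $Y=\kappa^2\|\nabla A\|+\|\nabla\chi\|$. By (5) and (9), $\|\tanh p\|\lesssim\kappa^3\sqrt d+\alpha$ at $\tau=0$.

Finally, $\log(J_+/J_-)=2\chi+2p+O(\kappa^5d)$ and $\kappa^5d\le\kappa^3\sqrt d$. ∎

## C A Smooth Reference Field

Neither the true score nor its estimate has useful higher derivatives. We therefore compare both with a third field.

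Put $\kappa=2\eta L$ and assume $\kappa^2\sqrt d\le c$; otherwise both upper bounds are trivial. In particular, $d\le\kappa^{-4}$. Let $\rho=c_1\kappa^{-2}$, where $c_1$ is small and $c\le c_1/2$, so that $\rho\ge2\sqrt d$.

When analyzing step $k$, we rescale time by $2L/t_k$ and space by its square root. In these *local units*, $t_k=2L$ and $h_j\le\kappa$ for $j\ge k$. For $t_j\ge t_k/2$, the field $s_j$ is 1-Lipschitz and $\sigma\ge1$. The products $h\varepsilon^2$ and $h\alpha$ are unchanged.

**Lemma C.1.** *There are indices $j(k)<M$ with $\sum_{k\le N}h_k\varepsilon_{j(k)}^2\lesssim\epsilon_{\rm score}^2$ such that the following holds in the local units of each step $k$. On $|r-t_k|\le2\kappa$ there is a smooth solution of*
$$\partial_r\bar s=\Delta\bar s+2(\nabla\bar s)\bar s\tag{12}$$
*such that, with $\bar e=\bar s-g$ and $\bar\varepsilon_k=\varepsilon_{j(k)}+\kappa^{30}$,*
$$|\bar s|\le\rho,\qquad[\![\nabla^n\bar s]\!]\lesssim1\quad(1\le n\le5),\qquad\|\bar e_r\|+\|\delta\bar e_r\|\lesssim\bar\varepsilon_k .$$

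*Proof.* **Construction.** Let $\tau_0$ be a small absolute constant, with $\kappa\ll\tau_0$. Choose $j=j(k)$ to minimize $\varepsilon_j$ subject to $t_k-t_j\in[\tau_0/4,\tau_0/2]$. Then $\varepsilon_{j(k)}^2$ is at most the $h_j$-weighted average of $\varepsilon_j^2$ over this window. In the original units, the window has length $\asymp t_k/L$, and the steps whose windows contain a given $j$ have total length $\lesssim t_j/L$. Exchanging sums proves the first claim.

At time $t_j$, start (12) from a fine mollification of $\Pi\circ s_j$, where $\Pi$ projects onto the ball of radius $\rho$. This datum is 1-Lipschitz. By Lemma G.1 and Gaussian concentration, its $L^2$ distance from $g_{t_j}$ is at most
$$\varepsilon_j+\|(|Z|-\rho)_+\|+\kappa^{30}\lesssim\bar\varepsilon_k.$$
For bounded smooth data with bounded derivatives, (12) has a global smooth solution whose derivatives are bounded on bounded time intervals [21]. The maximum principle gives $|\bar s|\le\rho$.

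**Bounding the Derivatives.** We use Bernstein's method. Put $\tau=r-t_j$ and $\mathcal L=\partial_r-\Delta-2\bar s\cdot\nabla$. Then $\mathcal L\nabla^n\bar s$ is a sum of single contractions $\nabla^a\bar s\cdot\nabla^b\bar s$, with $a,b\ge1$ and $a+b=n+1$.

For a unit vector $v$, let $V_1$ be $(\nabla\bar s)v$ or $(\nabla\bar s)^\top v$, and let $V_{n+1}=\nabla V_n$. Define
$$\Psi=\sum_{n=1}^5\frac{\tau^{n-1}}{(n-1)!}|V_n|^2,$$
and let $m(\tau)^2$ be its supremum over $x$, $v$ and both choices. Then $[\![\nabla^n\bar s]\!]\lesssim m\tau^{-(n-1)/2}$.

We have $\mathcal L|V_n|^2=2\langle V_n,\mathcal LV_n\rangle-2|V_{n+1}|^2$. The negative terms dominate those produced by differentiating the powers of $\tau$. By (1), $\mathcal L\Psi\le Cm^3$. The maximum principle gives $m(\tau)^2\le1+C\int_0^\tau m^3$, so $m\le2$ on $[0,\tau_0]$. The times of interest have $\tau\in[\tau_0/8,\tau_0]$.

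**Bounding the Error.** Direct calculation gives $(\partial_r-\Delta)(q\bar e)=2q(\nabla\bar s)\bar e$. With $P_{r',r}V=\mathbb E[V(X_{r'})\mid X_r=\cdot\,]$, Duhamel's formula reads
$$\bar e_r=P_{t_j,r}\bar e_{t_j}+2\int_{t_j}^rP_{r',r}\big[(\nabla\bar s)\bar e\big]\,dr'.$$
Each $P_{r',r}$ is an $L^2$ contraction, so Gronwall's inequality bounds $\|\bar e_r\|$. Differentiating the heat kernel gives
$$\delta P_{r',r}V=\frac{\mathbb E[V(X_{r'})\cdot(X_{r'}-X_r)\mid X_r]}{2(r-r')},\qquad\|\delta P_{r',r}V\|\le\frac{\|V\|}{\sqrt{2(r-r')}}.$$
The singularity is integrable, so $\|\delta\bar e_r\|\lesssim\bar\varepsilon_k$. ∎

**Lemma C.2.** *In the local units of step $k$, write $t=t_k$ and $t'=t_{k+1}$. For $|h|\le2\kappa$,*
$$\mathrm{TV}\big((\mathrm{id}+h\bar s_t)_\#q_t,\ q_{t-h}\big)\lesssim|h|\bar\varepsilon_k+h^2\sqrt d.\tag{13}$$
*On the geometric grid,*
$$\mathrm{TV}\big((\mathrm{id}+\theta t\,\bar s_t)_\#q_t,\ (\mathrm{id}-\theta t'\bar s_{t'})_\#q_{t'}\big)\lesssim\kappa\bar\varepsilon_k+\kappa^3\sqrt d.\tag{14}$$

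*Proof.* **Material Derivatives.** Put $B=\nabla\bar s$, $D=\partial_r-\bar s\cdot\nabla$, and $\bar\delta M=\operatorname{div}M+M\bar s=\delta M+M\bar e$. By (12),
$$a:=D\bar s=\bar\delta B.$$
Commuting derivatives gives $DB=\nabla a+B^2$ and
$$(Da)_i=(\bar\delta DB)_i+\sum_{j,l}\partial_lB_{ij}B_{lj}+(Ba)_i.$$
The last two terms equal $\bar\delta(B^2)_i$. Hence $Da=\bar\delta(\nabla a+2B^2)$.

We have $\nabla\bar\delta M=\bar\delta\nabla M+M\cdot B$, where $\bar\delta$ acts on the same index on both sides. By (1) and Lemma G.1, for $n\le3$,
$$\|\nabla^n\bar\delta M\|\lesssim\sum_{i\le n+1}\|\nabla^iM\|+\bar\varepsilon_k\sup[\![\nabla^nM]\!].$$
Taking $M=B$ gives $\|\nabla^na\|\lesssim\sqrt d+\bar\varepsilon_k$ for $n\le3$. Pointwise, $[\![\nabla a]\!]+[\![\nabla^2a]\!]\lesssim\sqrt d+\rho\lesssim\rho$, since a trace costs a factor of at most $\sqrt d$. Taking $M=\nabla a+2B^2$ now gives
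$$\|Da\|+\|\nabla Da\|\lesssim\sqrt d+\rho\bar\varepsilon_k .$$

**Interpolation.** Let $T_r=\mathrm{id}+(r-t^\circ)\bar s_r-\psi(r)a_r$. Then
$$DT_r=(r-t^\circ-\psi')a-\psi\,Da .$$
For (13), take $t^\circ=t-h$ and $\psi=0$, with $r$ between $t-h$ and $t$. For (14), take $t^\circ=(1-\theta)t$ and $\psi=(r-t)(r-t')/2$, with $r\in[t',t]$. In the second case, both coefficients in $DT_r$ are $O(\kappa^2)$.

In both cases $[\![\nabla T_r-I]\!]\le1/2$ and $[\![\nabla^2T_r]\!]\lesssim1$, because $\kappa^2\rho=c_1$ is small. The velocity in Lemma G.2 is $\bar e+(\nabla T_r)^{-1}DT_r$. By Lemma G.1, the TV distance is at most a constant times
$$\int\big(\|\delta\bar e\|+\|DT_r\|+\|\nabla DT_r\|\big)\,dr.$$
This gives both claims. ∎

We also compare the reference with the estimate. Put $v=s_k-\bar s_{t_k}$. Choose $\lambda=\sqrt d+C\sqrt{\log(1/\kappa)}$ so that $\mathbb P(|Z|>\lambda)\le\kappa^{100}$. We claim that
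$$\|\operatorname{div}v\|+\sigma^{-1}\big\||v|\,|Z|\big\|\lesssim\alpha_k+(1+\lambda/\sigma)(\varepsilon_k+\bar\varepsilon_k)+\kappa^2.\tag{15}$$
Indeed, $\operatorname{div}\bar e=\delta\bar e-\bar e\cdot g$, and Jensen's inequality gives $\|\bar e\cdot g\|\le\sigma^{-1}\||\bar e||Z|\|$. Split both products at $|Z|=\lambda$.

On the tail, use Hölder's inequality with $|\bar e|\le\rho+|g|$ and
$$|v|\le\mathbb E\big[|v|\,\big|\,X_0\big]+C\sigma(|Z|+\sqrt d).$$
The conditional expectation is independent of $Z$ and has norm at most $\|v\|$. This proves (15).

## D Proof of Theorem 5.1

We may assume $\kappa\sqrt d\le c$. By data processing, the error is at most $\epsilon_{\rm init}$ plus the sum of the distances $\mathrm{TV}((\mathrm{id}+c_ks_k)_\#q_{t_k},q_{t_{k+1}})$.

**Bounding One Step.** Work in local units and put $h=c_k$. Define $w$ by $(\mathrm{id}+h\bar s)\circ(\mathrm{id}+w)=\mathrm{id}+hs_k$. Then $\operatorname{Lip}(w)\lesssim h$, $|w|\le2h|v|$, and
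$$w=hv-hy,\qquad y(x)=\bar s(x+w)-\bar s(x).$$
Lemma C.1 gives $|y|+|\nabla y|\lesssim|w|+h\sqrt d$.

Condition on $X_0$, and let $\delta^\circ w=\operatorname{div}w-w\cdot Z/\sigma$ be the resulting Gaussian Stein operator. Lemma G.1 gives $\|\delta^\circ y\|\lesssim h\|v\|+h\sqrt d$, and (15) bounds $\|\delta^\circ v\|$. By convexity of TV and Lemma 4.1,
$$\mathrm{TV}\big((\mathrm{id}+w)_\#q_{t_k},q_{t_k}\big)\lesssim h_k\big[\alpha_k+(1+\lambda/\sigma)(\varepsilon_k+\varepsilon_{j(k)})+\kappa\sqrt d\big].$$
The left side equals the distance between the pushforwards of $q_{t_k}$ under $\mathrm{id}+hs_k$ and $\mathrm{id}+h\bar s$.

The right side also dominates (13). It dominates the remaining time mismatch too, since comparing Gaussian variances gives $\mathrm{TV}(q_{t_k-h},q_{t_{k+1}})\lesssim\sqrt d\,\eta h_k/t_k$.

**Summing the Steps.** In the original units, the one-step error is at most a constant times
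$$h_k\alpha_k+h_k\sqrt{\frac{d+L+\log(1/\eta)}{t_k}}\,(\varepsilon_k+\varepsilon_{j(k)})+\frac{h_k}{t_k}\eta L^2\sqrt d .$$
Now use $\sum_{k<N}h_k/t_k\le\Lambda$, Cauchy–Schwarz and Lemma C.1. ∎

## E Proof of Theorem 5.2

We first transfer Lemma 4.2 from the torus to $\mathbb R^d$.

**Lemma E.1.** *Let $q=q_t$ with $\sigma\ge1$. Suppose that $[\![\nabla b]\!]$, $[\![\nabla^2b]\!]$ and $\operatorname{Lip}(u)$ are $O(\kappa)$, with $\kappa^2\sqrt d\le c$. Put $\Xi_\pm=(\mathrm{id}\pm b)^{-1}\circ(\mathrm{id}\pm(b+u))$ and $P_\pm=(\Xi_\pm^{-1})_\#q$. Then*
$$\mathrm{TV}(P_+,P_-)\lesssim\kappa^3\sqrt d+\|\operatorname{div}u\|+\kappa^{-21}\|u\| .$$

*Proof.* **Localization.** Tile $\mathbb R^d$ by cubes $Q$ of side $\ell=\kappa^7$. Let $E$ be the set where $|u(x)|\ge\kappa\operatorname{dist}(x,\partial Q)$. Averaging over translations of the tiling, we can arrange
$$q(E)\le2d\|u\|/(\kappa\ell)\lesssim\kappa^{-12}\|u\|.$$

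On $Q$, let $\tilde u(x)$ be the projection of $u(x)$ onto the ball of radius $\kappa\operatorname{dist}(x,\partial Q)$. This field is $O(\kappa)$-Lipschitz and vanishes on $\partial Q$, so it extends periodically. It equals $u$ off $E$, and $|\operatorname{div}\tilde u|\lesssim\kappa d$ on $E$. Let $J_\pm$ be as in Lemma 4.2 for $\tilde u$, with $B$ the value of $\nabla b$ at the center of $Q$.

**Comparing Densities.** We have
$$P_\pm(x)=q(\Xi_\pm x)\,\frac{\det(I\pm\nabla(b+u)(x))}{\det(I\pm\nabla b(\Xi_\pm x))}.$$
Off $E$, $|\Xi_\pm x-x|\le2|u(x)|\le\ell$. Replacing $\nabla b$ by $B$ then changes each log-determinant by $O(\ell d)$. Let $q_Q$ be the infimum of $q$ on the $\ell$-neighborhood of $Q$. It follows that
$$P_\pm\ge(1-C\ell d)\,q_QJ_\pm\quad\text{on }Q\setminus E.$$
By Lemma G.1, $q_Q\ge q(x)(1-2\ell\sqrt d|g(x)|-2\ell^2d)$ for $x\in Q$. Hence $1-C\ell d\le\sum_Qq_Q|Q|\le1$.

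**Summing over Cubes.** Let $\mathbb E_Q$ be the average over $Q$. Lemma 4.2 gives
$$\begin{aligned}1-\mathbb E_Q[\mathbf 1_{E^c}\min(J_+,J_-)]&\le\mathbb E_Q[J_+\mathbf 1_E]+\mathbb E_Q\big[J_+\min\{1,|\log(J_+/J_-)|\}\big]\\&\lesssim\kappa^3\sqrt d+\big(\mathbb E_Q(\operatorname{div}u)^2\big)^{1/2}+(1+\kappa d)(\mathbb E_Q\mathbf 1_E)^{1/2}.\end{aligned}$$
Sum with weights $q_Q|Q|$ and apply Cauchy–Schwarz. Since $\mathrm{TV}=1-\int\min(P_+,P_-)$,
$$\mathrm{TV}\lesssim\ell d+\kappa^3\sqrt d+\|\operatorname{div}u\|+\kappa^{-9}\|u\|^{1/2}.$$
Finally, $\ell d\le\kappa^3$ and $\kappa^{-9}\|u\|^{1/2}\le\kappa^3+\kappa^{-21}\|u\|$. ∎

*Proof of Theorem 5.2.* Let $\bar s^{(k)}$ be the reference of step $k$. Define
$$F_k^\pm=\mathrm{id}\pm\theta t_k\bar s^{(k)}_{t_k},\qquad p_k^\pm=(F_k^\pm)_\#q_{t_k}.$$
Write $h=\theta t_k$, which is $\asymp\kappa$ in local units. The step map is $M_k=(\mathrm{id}+hs_k)\circ(\mathrm{id}-hs_k)^{-1}$.

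**Within a Step.** Apply Lemma E.1 with $b=h\bar s^{(k)}_{t_k}$ and $u=hv$. Using (15),
$$\mathrm{TV}\big((M_k)_\#p_k^-,p_k^+\big)=\mathrm{TV}(P_-,P_+)\lesssim\kappa^3\sqrt d+\kappa\alpha_k+\kappa^{-20}(\varepsilon_k+\bar\varepsilon_k).\tag{16}$$

**Between Steps.** Inequality (14) compares $p_k^+$ with $p_{k+1}^-$, except for a change of reference at time $t_{k+1}$. Let $f$ be the difference of the two references at that time. Then $\|f\|\lesssim\bar\varepsilon_k+\bar\varepsilon_{k+1}$ and
$$\|\nabla f\|^2=-\mathbb E\,f\cdot\delta\nabla f\lesssim\sqrt d\,\|f\|.$$
Apply Lemmas G.1 and G.2 to the linear interpolation between the two maps. The change of reference costs $O(\kappa(\|f\|+\|\nabla f\|))$. Thus
$$\mathrm{TV}(p_k^+,p_{k+1}^-)\lesssim\kappa^3\sqrt d+\kappa^{-1}(\bar\varepsilon_k+\bar\varepsilon_{k+1}).$$

**Summing the Steps.** By (13), $p_0^-$ and $p_{N-1}^+$ are within $O(\kappa\bar\varepsilon+\kappa^2\sqrt d)$ of the initial and final targets. We have $N\asymp\Lambda/\eta$, so the discretization terms sum to
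$$O\big((N\kappa^3+\kappa^2)\sqrt d\big)=O(\eta^2L^3\sqrt d\Lambda).$$
The divergence terms sum to $O(\epsilon_{\rm div})$. The score terms sum to $O(\kappa^{-41/2}\sqrt N\epsilon_{\rm score})=O(\eta^{-21}\sqrt\Lambda\,\epsilon_{\rm score})$. This proves the first assertion.

**Inexact Solves.** We may assume $\varepsilon_k+\bar\varepsilon_k\le1$ in local units, since otherwise the right side of (16) exceeds one. Let $z^{(n)}(x)$ be the $n$-th iterate and $z(x)$ its limit. Then $|z^{(n)}-z|\lesssim\kappa^n|s_k(x)|$ and
$$[\![\nabla z^{(n+1)}-\nabla z]\!]\le\kappa[\![\nabla z^{(n)}-\nabla z]\!]+2\kappa K|z^{(n)}-z|.$$

Let $G=(F_k^+)^{-1}\circ M_k\circ F_k^-$, let $G_n$ be its inexact version, and put $w=G^{-1}\circ G_n-\mathrm{id}$. We have $\operatorname{Lip}(w)\lesssim\kappa$, and $\nabla G$ is $O(1+K)$-Lipschitz. Therefore
$$|w|+\frac{[\![\nabla w]\!]}{1+K}\lesssim2^{-n}\big(1+|s_k\circ F_k^-|\big),\qquad\|s_k\circ F_k^-\|\lesssim\sqrt d .$$
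By change of variables and Lemma G.1, the extra error in (16) is at most
$$\mathbb E\big[|g||w|+|w|^2+2d[\![\nabla w]\!]\big]\lesssim2^{-n}(1+K)d^{3/2}.$$
This is $O(\kappa^3)$ for the stated $n$. ∎

## F Proof of Theorem 6.2

It suffices to bound $\mathrm{TV}(y_{\rm out},N(0,I))$ from below. Exact scores give $y_{\rm out}\sim N(0,I)$. By the triangle inequality, either they or our estimates then miss the target by half this amount.

**Isolating Queries.** We use the first coordinate $y^0$ to distinguish queries made at the same time. Let the first component of $E_t$ be a constant $\lambda_0f(t)$. Then $y_j^0=y^0+\lambda_0o_j$, where $o_j=\sum_i\gamma_{ji}f(r_i)$.

Put $\nu=1/(30m)$. Call $j$ *isolated* if $\operatorname{dist}(o_i-o_j,\mathbb Z)>3\nu$ whenever $i\ne j$ and $r_i=r_j$. Draw the values $f(t)$ independently and uniformly from a long interval. By condition 2, each such $o_i-o_j$ is nearly uniform modulo one, so each $j$ is isolated with probability above $1/2$.

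Fix a good $f$ and pass to a residue class modulo $m+1$. We obtain a set $\mathcal J$ of isolated indices, more than $m$ apart, with $\beta_j\neq0$ and $\sum_{\mathcal J}|\beta_j|\gtrsim\Gamma$.

**The Error Field.** Take $n=2$ for the explicit bound and $n=3$ for the general bound. For signs $\varsigma\in\{\pm1\}^n$ with product $(-1)^{n-1}$, define on $(\mathbb R/2\pi\mathbb Z)^n$
$$v^\varsigma_i(x)=\varsigma_i\sin x_{i+1},\qquad\phi(x)=\prod_i\cos x_i,$$
with cyclic indices. Then $\operatorname{div}v^\varsigma=0$ and $\det(I+b\nabla v^\varsigma)=1+b^n\phi$.

Group the other coordinates into $\lfloor(d-1)/n\rfloor$ blocks. For $j\in\mathcal J$, let the component of $E_{r_j}$ in each block $y'$ be
$$\operatorname{sign}(\beta_j)\,\xi\,\psi(y^0/\lambda_0-o_j)\,\lambda\,v^{\varsigma(j)}(y'/\lambda).$$
Here $\psi:\mathbb R\to[0,1]$ is smooth and 1-periodic. It equals one within distance $\nu$ of $\mathbb Z$ and vanishes beyond distance $2\nu$. All remaining components are zero.

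These fields are divergence-free. If $\xi\le c_0L$ for a small $c_0$ and $\lambda\ll\lambda_0\ll1$, they are $L/2$-Lipschitz and uniformly small. The estimates are then admissible.

Consider the set $\mathcal G=\{\operatorname{dist}(y^0/\lambda_0,\mathbb Z)<\nu\}$. On it, only the queries in $\mathcal J$ see a block perturbation. By condition 1, each rescaled block undergoes the composition $\Psi$ of the steps
$$z_j=x_j+a_jv^{\varsigma(j)}(z_j),\qquad x_j\mapsto x_j+b_jv^{\varsigma(j)}(z_j)\qquad(j\in\mathcal J),$$
where $b_j=\xi|\beta_j|$ and $a_j=\xi\gamma_{jj}\operatorname{sign}\beta_j$. Condition 3 gives $|a_j|\le c_0$.

**Volume Distortion in One Block.** Put $w_j=(b_j-a_j)^n-(-a_j)^n$ and $w=\sum_{\mathcal J}w_j$. For $n=2$ we have $a_j=0$ and $w_j=b_j^2$. For $n=3$,
$$w_j=b_j(b_j^2-3a_jb_j+3a_j^2)\asymp b_j(a_j^2+b_j^2).$$
Choose $\xi$ maximal subject to
$$\xi\le c_0L,\qquad\sum b_j^2\le c_0^2,\qquad w\le c_0/\sqrt d.\tag{17}$$
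Every step is then a diffeomorphism. The Jacobian $J$ of $\Psi$ satisfies
$$\log J=\sum_j\log\frac{1+(b_j-a_j)^n\phi(z_j)}{1+(-a_j)^n\phi(z_j)}=\sum_jw_j\phi(z_j)+O(c_0w).$$

Choose the sign vectors independently and uniformly. Their coordinates have mean zero, and for $n=3$ they are pairwise independent. In the expansion
$$v(z_j)=v(x_j)+a_j\big((\nabla v)v\big)(x_j)+O(a_j^2),$$
the first two terms therefore have conditional mean zero. The displacement from the starting point $x$ is thus a martingale with variance $O(\sum b_j^2)$, plus a drift of size $O(w)$.

Hence $\mathbb E|z_j-x|\lesssim c_0$, and $\mathbb E|\log J-w\phi(x)|\lesssim c_0w$. For small $c_0$ we can fix the signs so that, for uniform $x$,
$$\mathbb E|\log J|\gtrsim w,\qquad|\log J|\lesssim w.$$

**Combining the Blocks.** Let $S$ be the sum of $\lfloor(d-1)/n\rfloor$ independent copies of $\log J$. Since $\mathbb EJ=1$, each copy has mean $O(w^2)$ and variance $\asymp w^2$. Thus $\mathbb ES^2\asymp dw^2$ and $\mathbb ES^4\lesssim d^2w^4$. The Paley–Zygmund inequality gives $\mathbb E|e^S-1|\gtrsim\sqrt d\,w$.

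The sampler shifts $y^0$ by a constant. It therefore maps $\mathcal G$ diffeomorphically onto a translate of $\mathcal G$, which no other input reaches. With $\gamma$ the standard Gaussian density,
$$\mathrm{TV}(y_{\rm out},\gamma)\ge\frac12\int_{\mathcal G}\big|\gamma(y)-\gamma(y_{\rm out})\det\nabla y_{\rm out}\big|\,dy.$$
Let $\lambda\to0$ and then $\lambda_0\to0$. The displacement vanishes and the rescaled blocks equidistribute. The right side tends to $\nu\,\mathbb E|e^S-1|\gtrsim\sqrt d\,w$.

One of the constraints in (17) is active.

- If it is the first, Hölder's inequality gives $w\gtrsim(L\Gamma)^n/N^{n-1}$.
- If it is the second, then $w\gtrsim1$ for $n=2$, and $w\gtrsim N^{-1/2}$ for $n=3$.
- If it is the third, then $\sqrt d\,w=c_0$.

This proves both bounds. ∎

## G Auxiliary Lemmas

**Lemma G.1.** *For $q=q_t$, we have $g=-\mathbb E[Z\mid X_t]/\sigma$ and*
$$\log q(x+y)\ge\log q(x)+g(x)\cdot y-\frac{|y|^2}{2\sigma^2}.$$
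*For every tensor field $M\in H^1(q)$, $\ \|\delta M\|\le\|\nabla M\|+\|M\|/\sigma$.*

*Proof.* Tweedie's formulas give the expression for $g$ and the bound $\nabla g\succeq-I/\sigma^2$, which implies the first inequality. For a smooth compactly supported vector field $w$, two integrations by parts give
$$\mathbb E(\delta w)^2=\mathbb E\operatorname{tr}((\nabla w)^2)-\mathbb E\,w^\top(\nabla g)w\le\|\nabla w\|^2+\|w\|^2/\sigma^2.$$
Sum over the rows of $M$ and extend by density. ∎

The last lemma is a form of the TV differentiation lemma of [3].

**Lemma G.2.** *Let $q_r$ be smooth positive densities with $\partial_rq_r+\operatorname{div}(q_rb_r)=0$, and let $T_r$ be a smooth family of diffeomorphisms. Put $V_r=b_r+(\nabla T_r)^{-1}\partial_rT_r$. Then*
$$\mathrm{TV}\big((T_{r_0})_\#q_{r_0},(T_{r_1})_\#q_{r_1}\big)\le\frac12\int_{r_0}^{r_1}\mathbb E_{q_r}|\delta V_r|\,dr .$$

*Proof.* For $f\in C_c^\infty$,
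$$\frac d{dr}\int f(T_r)\,q_r=\int\nabla(f\circ T_r)\cdot V_r\,q_r=-\int f(T_r)\,(\delta V_r)\,q_r.$$
Integrate in $r$ and take the supremum over $|f|\le1$. ∎
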